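# STEERING FINITE-STATE MARKOV CHAINS BY COUNTING VISITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a communicating Markov decision process with finitely many states, compact action sets and continuous data, and let $\mu$ be a strictly positive target for the state frequencies. It is shown that looking one step ahead is enough to reach it. If the controller always minimizes the expected visit count of the next state, measured relative to $\mu$, then the frequencies converge a.s. to $\mu$ whenever some policy can achieve this. No monotonicity, reversibility or unichain condition is imposed, and no dynamic program is solved.

A logarithmic version of the rule is analyzed for every positive target, attainable or not, and with one-step rewards. The frequencies then approach a convex set of equilibria, which on a directed graph are those of a linear exchange economy. As a consequence, the frequencies of self-repellent random walks converge for every finite irreducible base chain, reversible or not. For finite action sets and a randomized form of the rule, an explicit finite-time bound is given which does not involve the mixing times of the policies used.

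**Keywords:** Stochastic Approximation, Adaptive Control, Markov chains, Poisson inequality, self-repellent walks, market equilibrium.

## 1. INTRODUCTION

Many adaptive controllers update a parameter through a recursion

$$\eta_{n+1}=\eta_n+a_nf(\eta_n,X_{n+1}),\qquad n=0,1,\ldots \tag{1.1}$$

while the state moves according to a transition matrix $P(\eta_n)$. For finite state spaces, Ma, Makowski and Shwartz [14] set out to obtain convergence from conditions that can be read off the model. For a projected form of (1.1), they reduced the probabilistic part of the ODE method [12] to Lipschitz continuity and a recurrence condition. Stability of the ODE remained a hypothesis.

Their motivating problem was to steer a long-run average cost to a prescribed value. They solved it for one cost by adapting the bias of a coin which selects between two given policies. Stability came from assuming the cost to be monotone in the bias.

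With several quantities to steer, that argument is no longer available. The mean field involves the invariant distribution of $P(\eta)$, and an action which makes a state more likely at the next step can make it less frequent in the long run. Earlier work deals with this in two main ways.

The first is to plan. One solves a linear program for a policy with the desired invariant distribution [1], or a sequence of control problems with changing rewards [7,16]. Recent algorithms for constrained problems likewise rely on value iteration [19].

The second is to impose symmetry. The Lyapunov functions for vertex-reinforced walks [15] and self-repellent walks [6] require a symmetric matrix or a reversible chain, and without symmetry reinforced walks need not converge [2]. Non-reversible samplers have been accommodated by modifying their target distribution [9], and directed graphs by allowing jumps to previously visited vertices [13].

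A much simpler rule has long served as an exploration heuristic: move toward the states visited least. It is called counter-based exploration in [17] and node counting in [11], where its cover time is shown to be exponential in the worst case. This paper proves that, with the right normalization, the rule solves the steering problem for state frequencies in every communicating model. There are three results.

1. For an arbitrary positive target, the logarithmic rule drives the frequencies to a convex set of equilibria (Theorem 2.1).
2. If the target is attainable and there are no rewards, both the logarithmic and the linear rule reach it (Theorem 2.2).
3. For finite action sets, a randomized rule satisfies an explicit finite-time bound. The number of steps it needs is linear in the number of states up to logarithms, and polynomial in the inverse accuracy and in the relaxation time of the *best* stationary policy attaining the target (Theorem 2.3).

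Unlike the scheme of [14], these rules need a full target distribution and the one-step transition probabilities. For finite action sets, the latter can be estimated on-line in the first two results.

The Lyapunov function measures how far past actions are from being greedy for the present counts. For linear exchange economies it is essentially the objective of the convex program of Devanur, Garg and Végh [4]; see also [10]. Its use follows the pattern of best-response dynamics in games [8]. The new point is that its derivative contains a term involving the invariant distribution of the current policy, and that this term always has the right sign, by an inequality underlying the Donsker–Varadhan theory [5]. A quantitative form of that inequality takes over the role of the Poisson equation in [14].

Section 2 describes the algorithm and the results, and Section 3 gives applications. Three inequalities for stochastic matrices are established in Section 4. The probabilistic arguments are in Section 5.

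Throughout, $I(\cdot)$ is an indicator, $e_y$ is the unit vector at $y$, and $\eta\cdot f=\sum_x\eta(x)f(x)$. Quotients and logarithms of vectors are taken componentwise. The total variation distance is $\|\eta-\mu\|=\frac12\sum_x|\eta(x)-\mu(x)|$, and convergence of probability measures is weak convergence.

## 2. THE STOCHASTIC APPROXIMATION: SET-UP AND RESULTS

### The model

The state space $S$ has $d\ge2$ elements. In state $x$ an action $u$ is chosen from a set $U(x)$, a reward $r(x,u)$ is earned, and the next state is $y$ with probability $p_{xy}(u)$. Let $K$ be the set of state-action pairs and $Z_n=(X_n,U_n)$ the pair at time $n$. A probability vector $\mu$ with $\mu_{\min}:=\min_x\mu(x)>0$ is fixed.

For a probability measure $m$ on $K$, write $\bar m$ for its marginal on $S$ and $m(r)=\int r\,dm$. Let $\mathcal M$ be the set of those $m$ for which

$$\int_K p_{xy}(u)\,m(dx,du)=\bar m(y),\qquad y\in S. \tag{2.1}$$

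Where $\bar m(x)>0$, let $P^m_{xy}$ be the average of $p_{xy}(u)$ under the conditional law of $u$ given $x$. Then (2.1) reads $\bar mP^m=\bar m$.

The target is *attainable* if $\mu=\bar m$ for some $m$ in $\mathcal M$. Under any policy, the law of large numbers for martingales shows that a.s. all limit points of the state-action frequencies lie in $\mathcal M$. Hence no policy can reach an unattainable target.

### The Stochastic Approximation

Starting from a strictly positive probability vector $\eta_0$, let

$$\eta_{n+1}=\eta_n+a_n(e_{X_{n+1}}-\eta_n),\qquad n=0,1,\ldots \tag{2.2}$$

where

$$1>a_n\downarrow0,\qquad \sum_na_n=\infty,\qquad\sum_na_n^2<\infty. \tag{2.3}$$

The main example is the *counting scheme*

$$\eta_n=\frac{N_n}{n+d},\qquad N_n(y)=1+\sum_{k=1}^nI(X_k=y), \tag{2.4}$$

for which $a_n=1/(n+d+1)$. Any other positive initial counts also fit (2.2).

To record the actions as well, take any $m_0$ with marginal $\eta_0$ and set $m_{n+1}=(1-a_n)m_n+a_n\delta_{Z_{n+1}}$. Then $\bar m_n=\eta_n$. Also put $t_n=\sum_{k<n}a_k$.

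For a positive probability vector $\eta$, set $\theta=\log(\eta/\mu)$. Define the score, the best score and the gap by

$$s(\eta;x,u)=r(x,u)+\theta(x)-\sum_yp_{xy}(u)\theta(y), \tag{2.5}$$

$$w(\eta;x)=\max_{u\in U(x)}s(\eta;x,u),\qquad g(\eta;x,u)=w(\eta;x)-s(\eta;x,u).$$

The *logarithmic rule* chooses $U_n$ to maximize $s(\eta_n;X_n,\cdot)$, with ties broken arbitrarily. The *linear rule* is defined by the same formulas with $\theta=\eta/\mu$ and $r=0$. The logarithmic score is meant unless otherwise stated.

Under (2.4) the linear rule minimizes the expectation of $N_n(X_{n+1})/\mu(X_{n+1})$. The quantities $n-N_n(y)/\mu(y)$ obey the steering recursion of [14], with unit gain and no projection, for the costs $I(x=y)/\mu(y)$ and the target value $1$.

For every $m$ in $\mathcal M$, (2.1) gives

$$0\le\int_Kg(\eta;z)\,m(dz)=\bar m\cdot w(\eta)-m(r). \tag{2.6}$$

An *equilibrium* is a measure $m$ in $\mathcal M$ with $\bar m>0$ which uses only actions that are greedy for its own marginal. Equivalently, it is a zero of

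$$\Gamma(m):=\bar m\cdot w(\bar m)-m(r)\ \ge 0. \tag{2.7}$$

The set of marginals of equilibria is denoted by $\mathcal E$.

### The assumptions

**(C1)** Each $U(x)$ is a compact metric space, and $p_{xy}(\cdot)$ and $r(x,\cdot)$ are continuous.

**(C2)** The model is *communicating*: the graph with an arc from $x$ to $y$ whenever $\max_up_{xy}(u)>0$ is strongly connected.

**(C3)** The policy is *asymptotically greedy*: for all $\epsilon,T>0$,

$$\lim_n\sum_{k:\,t_n\le t_k\le t_n+T}a_k\,I\big(g(\eta_k;Z_k)>\epsilon\big)=0\qquad a.s.$$

Each of the two rules satisfies (C3) for its own gap. Under (2.4), condition (C3) holds whenever, for each $\epsilon$, the times with gap above $\epsilon$ have density zero. Stationary policies may be periodic and may have several recurrent classes.

### The results

**Theorem 2.1** *Under (C1)–(C3), the following hold for the logarithmic score.*

(i) *Almost surely, every limit point of $\{m_n\}$ is an equilibrium. In particular, the distance from $\eta_n$ to $\mathcal E$ tends to zero.*

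(ii) *The equilibria form a non-empty convex set, and $w(\eta)$ is the same for all $\eta$ in $\mathcal E$.*

(iii) *If $P^m$ is irreducible for some equilibrium $m$, then $\mathcal E=\{\bar m\}$ and $\lim_n\eta_n=\bar m$ a.s.*

**Theorem 2.2** *Let $r=0$ and let $\mu$ be attainable. Under (C1)–(C3), for either the logarithmic or the linear score, $\lim_n\eta_n=\mu$ a.s.*

For a stochastic matrix $P$ with positive invariant probability vector $\pi$, let $\gamma(P)$ be the largest $\gamma$ such that

$$\tfrac12\sum_{x,y}\pi(x)P_{xy}\big(f(x)-f(y)\big)^2\ge\gamma\,\mathrm{Var}_\pi(f)\qquad\text{for all }f. \tag{2.8}$$

This spectral gap is positive exactly when $P$ is irreducible. For attainable $\mu$, let $\gamma^*$ be the supremum of $\gamma(P^m)$ over all $m$ in $\mathcal M$ with $\bar m=\mu$.

**Theorem 2.3** *Suppose each state has at most $A$ actions and $0\le r\le1$. Use the counting scheme (2.4), and at each time $k\ge1$ choose $u$ with probability proportional to $\exp(\alpha s(\eta_k;X_k,u))$, where $\alpha\ge1$. For $n\ge\alpha d$ put $\lambda=\log((n+d)/\mu_{\min})$. Then, whatever the law of $X_1$,*

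$$\mathbb E\Big[\eta_n\cdot w(\eta_n)-\frac1n\sum_{k=1}^nr(Z_k)\Big]\le\frac{\log A}{\alpha}+26\lambda^2\sqrt{\frac{\alpha d}{n}}. \tag{2.9}$$

*If moreover $r=0$, $\mu$ is attainable with $\gamma^*>0$, and $\alpha=(n/d)^{1/3}$, then*

$$\mathbb E\|\eta_n-\mu\|^2\le\frac{\log A+26\lambda^2}{2\gamma^*}\Big(\frac dn\Big)^{1/3}. \tag{2.10}$$

The left side of (2.9) is an empirical version of $\Gamma$. The right side does not depend on the transition probabilities, and (C2) is not needed. In (2.10) the controller does not have to know a policy with a large gap.

The first two theorems rest on the following description of the limiting trajectories. Its proof, like that of Theorem 2.3, is given in Section 5.

**Theorem 2.4** *Assume (C1)–(C3) for either score. Almost surely, for every limit point $m^\circ$ of $\{m_n\}$ there is a measurable family $\{\nu_t,\ t\in\mathbb R\}$ in $\mathcal M$ such that*

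$$m(t):=\int_{-\infty}^te^{\tau-t}\nu_\tau\,d\tau,\qquad\eta(t):=\bar m(t) \tag{2.11}$$

*satisfy $m(0)=m^\circ$ and, for a.e. $t$, $g(\eta(t);\cdot)=0$ holds $\nu_t$-a.e. For the logarithmic score, the components of $\eta(t)$ are bounded away from zero on $\mathbb R$.*

**Proof of Theorem 2.1.** Take a trajectory given by Theorem 2.4, and write $\theta(t)$ and $w(t)$ for the values of $\theta$ and $w$ at $\eta(t)$. Both are bounded and Lipschitz on $\mathbb R$, and $m(t)$ lies in $\mathcal M$.

Define a stochastic matrix $P_t$ as follows. If $\bar\nu_t(x)>0$, row $x$ is that of $P^{\nu_t}$. Otherwise it is the transition law of any action that is greedy at $x$ for $\eta(t)$. Then $\bar\nu_tP_t=\bar\nu_t$, and for a.e. $t$ every row of $P_t$ is a mixture of greedy transition laws.

Suppose $\theta$ and $w$ are differentiable at $t$ and $u$ is greedy at $x$. The non-negative function $\tau\mapsto g(\eta(\tau);x,u)$ vanishes at $t$, so its derivative there is zero. Averaging over greedy actions gives

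$$\dot w=\dot\theta-P_t\dot\theta\qquad a.e. \tag{2.12}$$

By (2.11), $\dot m=\nu_t-m$. Hence $\dot\theta=\ell-1$ with $\ell=\bar\nu_t/\eta$, and

$$\frac d{dt}\Gamma(m(t))=\big[\bar\nu_t\cdot w-\nu_t(r)\big]-\Gamma(m(t))-\eta\cdot(P_t\ell-\ell). \tag{2.13}$$

The bracket vanishes by (2.6), since $\nu_t$ is greedy. Lemma 4.1 gives $\eta\cdot(P_t\ell-\ell)\ge0$. Therefore $0\le\Gamma(m(0))\le e^{-T}\Gamma(m(-T))$ for every $T>0$. As $\Gamma(m(\cdot))$ is bounded, $\Gamma(m^\circ)=0$, which proves (i).

Equilibria exist, because $\{m_n\}$ has a limit point under the logarithmic rule. Moreover,

$$\eta(x)w(\eta;x)=\max_u\Big\{\eta(x)r(x,u)+\sum_yp_{xy}(u)\,\eta(x)\log\frac{\eta(x)\mu(y)}{\eta(y)\mu(x)}\Big\} \tag{2.14}$$

is convex in $\eta$, since $(a,b)\mapsto a\log(a/b)$ is convex. Thus $\Gamma$ is convex and non-negative, and its zeros form a convex set.

Now fix an equilibrium $m^*$, with marginal $\eta^*$, matrix $P^*=P^{m^*}$ and $w^*=w(\eta^*)$. For any positive probability vector $\eta$, put $\varphi=\log(\eta/\eta^*)$. Averaging $s(\eta;x,\cdot)$ over the actions used by $m^*$ at $x$ shows that $w(\eta)\ge w^*+\varphi-P^*\varphi$. By Lemma 4.2,

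$$\eta\cdot(w(\eta)-w^*)\ge\eta\cdot(\varphi-P^*\varphi)\ge0. \tag{2.15}$$

If the left side is zero, the same lemma shows that $\varphi(x)=\varphi(y)$ whenever $P^*_{xy}>0$. Then $w(\eta)\ge w^*$, and hence $w(\eta)=w^*$.

When $\eta$ is the marginal of an equilibrium $m$, (2.6) gives $\eta\cdot w(\eta)=m(r)\le\eta\cdot w^*$, so the left side of (2.15) is indeed zero. This completes (ii). If $P^*$ is irreducible, then $\varphi$ is constant and $\eta=\eta^*$, which is (iii). □

**Proof of Theorem 2.2.** For $r=0$ and either score,

$$w(\eta)=0\quad\text{implies}\quad\eta=\mu. \tag{2.16}$$

Indeed, if $x$ maximizes $\theta$ and $w(\eta;x)=0$, then every possible successor of $x$ under every action also maximizes $\theta$. By (C2), $\theta$ is constant.

Let $m^*$ in $\mathcal M$ have marginal $\mu$. All scores vanish at $\eta=\mu$, so $m^*$ is an equilibrium with $w^*=0$. For the logarithmic score, Theorem 2.1 and (2.16) now give $\mathcal E=\{\mu\}$ and the result.

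For the linear score, take a trajectory given by Theorem 2.4 and define $P_t$ as before. Equation (2.12) still holds, $w=\theta-P_t\theta$, and $\dot\theta=\ell-\theta$ with $\ell=\bar\nu_t/\mu$. Consequently

$$\dot w=-w-(P_t\ell-\ell)\qquad a.e. \tag{2.17}$$

Lemma 4.1 gives $\frac d{dt}(\mu\cdot w)\le-\mu\cdot w$. Also $\mu\cdot w\ge\mu\cdot(\theta-P^{m^*}\theta)=0$. Being bounded on $\mathbb R$, the function $\mu\cdot w$ vanishes identically.

Equality therefore holds in Lemma 4.1 for a.e. $t$, so $P_t\ell=\ell$ and (2.17) becomes $\dot w=-w$. Boundedness forces $w=0$, and (2.16) yields $\eta(0)=\mu$. □

## 3. APPLICATIONS AND EXAMPLES

### Node counting

Let $S$ be the vertex set of a strongly connected directed graph, and let an action consist of choosing an out-neighbor. For $r=0$, both rules move to an out-neighbor minimizing $N_n(y)/\mu(y)$.

The uniform distribution is attainable exactly when the arcs support a doubly stochastic matrix. By Birkhoff's theorem, this means that disjoint directed cycles cover the vertices. Theorem 2.2 thus gives the following.

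**Theorem 3.1** *On a finite strongly connected directed graph, a walk that always moves to a least visited out-neighbor has uniform limiting frequencies if and only if the vertices can be covered by disjoint directed cycles. This holds however ties are broken.*

On a connected undirected graph, the distribution proportional to the degrees is attained by the simple random walk. Moving to a neighbor minimizing $N_n(y)/\deg(y)$ therefore always reproduces it.

Theorem 2.1 describes what happens for other targets, and with rewards $r(x,y)$ on the arcs. Consider an economy in which agent $x$ owns $\mu(x)$ units of good $x$. The agent has utility $e^{r(x,y)}$ per unit of each good $y$ that is an out-neighbor, and no utility for other goods.

Read $\eta(y)/\mu(y)$ as the price of good $y$ and $m(x,y)$ as the money spent on it by $x$. A greedy action buys a good with maximal utility per unit of money, and (2.1) says that markets clear. The equilibria of Section 2 are thus exactly the Arrow–Debreu equilibria of this economy, with total wealth one, and the normalized visit counts of a single walker approach the set of equilibrium prices. Decentralized dynamics of another kind, in which all agents revise their allocations, were studied in [18].

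### Self-repellent random walks

Let $Q=(q_{xy})$ be a stochastic matrix and let $\alpha>0$. The self-repellent walk moves at time $n$ according to $P(\eta_n)$, where

$$P_{xy}(\eta)=\frac{q_{xy}\,(\eta(y)/\mu(y))^{-\alpha}}{\sum_{y'}q_{xy'}\,(\eta(y')/\mu(y'))^{-\alpha}}. \tag{3.1}$$

Doshi, Hu and Eun [6] studied its convergence to $\mu$ for $Q$ reversible with respect to $\mu$.

**Theorem 3.2** *For every irreducible $Q$ on $S$, every positive $\mu$ and every $\alpha>0$, exactly one positive probability vector satisfies $\eta^*=\eta^*P(\eta^*)$. Under (2.2)–(2.3), $\lim_n\eta_n=\eta^*$ a.s. If $\mu Q=\mu$, then $\eta^*=\mu$.*

**Proof.** Let $U(x)$ be the set of probability vectors supported on $\{y:q_{xy}>0\}$, and put

$$p_{xy}(u)=u(y),\qquad r(x,u)=-\frac1\alpha\sum_yu(y)\log\frac{u(y)}{q_{xy}}.$$

Conditions (C1) and (C2) hold. The unique maximizer of (2.5) is row $x$ of (3.1), so the walk follows the logarithmic rule and $\mathcal E$ is the set of positive solutions of $\eta=\eta P(\eta)$. Each $P(\eta)$ is irreducible, and Theorem 2.1 applies. The last assertion holds because $P(\mu)=Q$. □

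### Unknown transition probabilities

Suppose that the action sets are finite, $r$ is known, and (2.4) is used. At time $k$, if some action at $X_k$ has been tried fewer than $N_k(X_k)^{1/2}$ times, try such an action. Otherwise apply the rule with the empirical transition probabilities.

Up to time $n$ there are $O(\sqrt n)$ forced steps, and $O(\sqrt n)$ times $k$ with $N_k(X_k)\le\sqrt k$. At every other time $k$, each available action has been tried at least $k^{1/4}$ times. An empirical law based on $j$ trials is a.s. within $O(j^{-1/3})$ of the true one, and $\theta=O(\log k)$. The true gap at these times is therefore $O(k^{-1/12}\log k)$.

Thus (C3) holds. In a communicating model, Theorems 2.1 and 2.2 apply to this fully adaptive policy.

### Constrained optimization

Let $c:K\to[0,1]$ be a reward, to be maximized subject to the state frequencies being $\mu$. The optimal value is

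$$J^*=\max\{m(c):\ m\in\mathcal M,\ \bar m=\mu\}.$$

Divide time into epochs of lengths $j=d,d+1,\ldots$ At the start of the epoch of length $j$, reset the counts. During that epoch use the policy of Theorem 2.3 with $\alpha=(j/d)^{1/3}$ and $r=\beta_jc$, where $\beta_j=j^{-1/6}$.

**Theorem 3.3** *Assume finite action sets, (C2), and that $\mu$ is attainable. Under this policy, a.s., the state frequencies converge to $\mu$ and the average of $c$ converges to $J^*$.*

**Proof.** Let $F(\eta)$ be $\eta\cdot w(\eta)$ computed with zero reward. By (2.14)–(2.16), $F$ is convex and non-negative and vanishes only at $\mu$. It is therefore bounded away from zero outside each neighborhood of $\mu$.

Let $\hat\eta_j$ be the value of $\eta$ at the end of epoch $j$, and $C_j$ the average of $c$ over that epoch. Write $\mathbb E_j$ for expectation given the earlier epochs. The right side of (2.9) is $\epsilon_j=O(j^{-1/3}\log^2j)$. Since $0\le r\le\beta_j$, (2.9) gives $\mathbb E_jF(\hat\eta_j)\le\epsilon_j+\beta_j$. Hence $\mathbb E_j\|\hat\eta_j-\mu\|\to0$, uniformly over histories.

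Averaging the score over the actions of an optimal measure and applying Lemma 4.2 gives $\eta\cdot w(\eta)\ge\beta_j(J^*-\|\eta-\mu\|)$. By (2.9) again,

$$\mathbb E_jC_j\ge J^*-\mathbb E_j\|\hat\eta_j-\mu\|-\epsilon_j/\beta_j=J^*-o(1).$$

The frequencies within epoch $j$ differ from $\hat\eta_j$ by $O(1/j)$, and this epoch is a fraction $O(1/j)$ of the elapsed time. The law of large numbers for martingales, with weights $j$, shows that the frequencies converge to $\mu$ and that the lower limit of the average reward is at least $J^*$. The upper limit is at most $J^*$, because every limit point of the state-action frequencies is feasible. □

### Two cautionary examples

*Convergence to a point can fail in Theorem 2.1(i).* Take two states, uniform $\mu$ and the scheme (2.4). Staying earns $1$ and switching earns $0$. The walk stays until its own count exceeds $e$ times the other, and then switches. Thus $\eta_n$ sweeps forever across $\mathcal E=\{\eta:e^{-1}\le\eta(1)/\eta(2)\le e\}$.

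*The division by $\mu$ cannot be dropped.* Consider the rule that maximizes the expected deficit $D_n=n\mu-N_n$ of the next state. Take states $0,\ldots,4$, with a choice only at $0$. Action $a$ leads to $1$ or $2$ with equal probabilities, and action $b$ leads to $3$. State $3$ leads to $1$, and state $2$ leads to $4$. States $1$ and $4$ return to $0$ with probability $\epsilon$ and otherwise stay put.

As $\epsilon\downarrow0$, the invariant distributions under $a$ and under $b$ tend to $(e_1+e_4)/2$ and $e_1$. For a small fixed $\epsilon$, let $\mu$ be the average of the two invariant distributions, which is positive and attainable.

Action $a$ is preferred when $\frac12(D_n(1)+D_n(2))-D_n(3)>0$. If $a$ is always used, this quantity grows a.s. at a linear rate close to $1/8$, and so is bounded below. With a large initial count at state $3$, there is then positive probability that $b$ is never used. The target is missed on that event.

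## 4. SOME INEQUALITIES FOR STOCHASTIC MATRICES

In this section $P$ is any stochastic matrix on $S$ and $\eta$ is a positive probability vector. The first two lemmas are classical in substance; for the first, see [5].

**Lemma 4.1** *Let $\pi$ be an invariant probability vector of $P$ and let $\ell=\pi/\eta$. Then $\eta\cdot(P\ell-\ell)\ge0$, and equality implies $P\ell=\ell$.*

**Proof.** The support $B$ of $\pi$ is closed under $P$, and invariance gives

$$\sum_{x,y\in B}\pi(x)P_{xy}\log\frac{\ell(y)}{\ell(x)}=0.$$

Therefore

$$\eta\cdot(P\ell-\ell)=\sum_{x\notin B}\eta(x)P\ell(x)+\sum_{x,y\in B}\pi(x)P_{xy}\Big(\frac{\ell(y)}{\ell(x)}-1-\log\frac{\ell(y)}{\ell(x)}\Big).$$

Every term is non-negative. All terms vanish only if $\ell(y)=\ell(x)$ whenever $P_{xy}>0$. □

**Lemma 4.2** *Let $\pi$ be a positive invariant probability vector of $P$ and let $\varphi=\log(\eta/\pi)$. Then*

$$\eta\cdot(\varphi-P\varphi)\ge\sum_{x,y}\pi(x)P_{xy}\big(e^{\varphi(x)/2}-e^{\varphi(y)/2}\big)^2\ge2\gamma(P)\|\eta-\pi\|^2. \tag{4.1}$$

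**Proof.** Apply $a\log(a/b)\ge a-b+(\sqrt a-\sqrt b)^2$ with $a=e^{\varphi(x)}$ and $b=e^{\varphi(y)}$, and sum against $\pi(x)P_{xy}$. The terms $a-b$ cancel by invariance, which gives the first inequality.

For the second, use (2.8) and note that $\mathrm{Var}_\pi(e^{\varphi/2})=1-\rho^2$, where $\rho=\sum_x\sqrt{\eta(x)\pi(x)}$. The Cauchy–Schwarz inequality gives $4\|\eta-\pi\|^2\le(2-2\rho)(2+2\rho)$. □

Lemma 4.1 says that the function $(\eta P)/\eta$ has mean at least one under every invariant distribution. To exploit this along a sample path, one would normally solve the associated Poisson equation, and the size of its solution would depend on how fast $P$ mixes. Only an inequality is needed here, and it has a solution of logarithmic size for every $P$.

**Lemma 4.3** *Let $0<\kappa\le1$ and $\Lambda\ge\log\big(1/(\kappa\min_x\eta(x))\big)$. There is a function $h:S\to[0,\Lambda]$ such that*

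$$\frac{(\eta P)(x)}{\eta(x)}\ge1-\kappa+Ph(x)-h(x),\qquad x\in S. \tag{4.2}$$

**Proof.** By the minimax theorem, it suffices to find, for each probability vector $\nu$, an $h$ in $[0,\Lambda]^S$ for which (4.2) holds after summation against $\nu$.

Put $\ell=\nu/\eta$, $\tilde\ell=\max(\ell,\kappa)$ and $h=\log(\tilde\ell/\kappa)$. Then $0\le h\le\Lambda$, and for all $x$ and $y$,

$$\ell(x)\big(h(y)-h(x)\big)\le\ell(y)-\ell(x)+\kappa. \tag{4.3}$$

Indeed, if $\ell(x)\ge\kappa$, the left side is at most $\tilde\ell(y)-\ell(x)$. If $\ell(x)<\kappa$, it is at most $\kappa h(y)\le\tilde\ell(y)-\kappa\le\ell(y)$.

Summing (4.3) against $\eta(x)P_{xy}$ gives $\nu\cdot(Ph-h)\le\nu\cdot\big((\eta P)/\eta\big)-1+\kappa$, as required. □

## 5. PROOFS OF THEOREMS 2.4 AND 2.3

### A proof of Theorem 2.4

The argument uses occupation measures, as in [3], and needs no continuity of the policy. For each $y$, consider the series

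$$\sum_{k\ge1}a_{k-1}\big(I(X_{k+1}=y)-p_{X_ky}(U_k)\big),\qquad\sum_{k\ge1}a_{k-1}\big(I(X_{k+1}=y)-I(X_k=y)\big). \tag{5.1}$$

The first is a martingale bounded in $L^2$ and converges a.s. The second converges by Dirichlet's test. Fix a sample path on which these series converge and (C3) holds for all $\epsilon$ and $T$.

*The limit.* Suppose $m_{n_i}\to m^\circ$. When $t_{n_i}+t$ lies in $[t_{k-1},t_k)$, set $m^i(t)=m_k$, $\eta^i(t)=\eta_k$ and $Z^i(t)=Z_k$. Since $K$ is compact, the measures $dt\,\delta_{Z^i(t)}(dz)$ converge vaguely on $\mathbb R\times K$ along a subsequence. The limit has the form $dt\,\nu_t(dz)$, with each $\nu_t$ a probability measure.

For continuous $f$,

$$m_l(f)-m_k(f)=\sum_{j=k+1}^la_{j-1}\big(f(Z_j)-m_{j-1}(f)\big).$$

Apply the Arzelà–Ascoli theorem to a countable dense set of functions $f$. Along a further subsequence, $m^i$ converges locally uniformly to a solution of $\dot m=\nu_t-m$ with $m(0)=m^\circ$. This solution is bounded on $\mathbb R$, so it is given by (2.11).

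The tails of the series (5.1) vanish. Taking their difference shows that $\nu_t$ satisfies (2.1) after integration over any bounded time interval. Hence $\nu_t$ lies in $\mathcal M$ for a.e. $t$, and for all $t$ after a change on a null set.

Since $\sum_{k>n}(a_{k-1}-a_k)=a_n\to0$, condition (C3) and the portmanteau theorem give the following property.

**(P)** Let $O\subset\mathbb R\times K$ be open and relatively compact. If for some $\epsilon>0$ and all large $i$ one has $g(\eta^i(t);z)>\epsilon$ on $O$, then $O$ is null for $dt\,\nu_t(dz)$.

*Positivity.* Consider the logarithmic score, and suppose some component of $\eta(t)$ vanishes for some $t$. By (2.11), the set of zero components can only grow as $t$ decreases. It is therefore equal to a fixed non-empty proper subset $B$ of $S$ on a half-line $(-\infty,t^\circ]$. Also $\bar\nu_t(B)=0$ for a.e. $t<t^\circ$.

By (C2) there is an $x\notin B$ for which $B_x=\{y\in B:\max_up_{xy}(u)>0\}$ is non-empty. Put

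$$p_*=\min_{y\in B_x}\max_up_{xy}(u),\qquad p_{xB}(u)=\sum_{y\in B}p_{xy}(u),\qquad L^i(t)=\max_{y\in B_x}\log\frac{\mu(y)}{\eta^i(t)(y)}.$$

On a compact interval in $(-\infty,t^\circ)$, $L^i\to\infty$ uniformly. The components of $\theta$ outside $B$ remain bounded there, and all components are bounded above. Hence, for a constant $C$ and all large $i$,

$$w(\eta^i(t);x)\ge p_*L^i(t)-C,\qquad s(\eta^i(t);x,u)\le p_{xB}(u)L^i(t)+C.$$

By (P), for a.e. $t<t^\circ$ the measure $\nu_t$ gives no mass to pairs $(x,u)$ with $p_{xB}(u)<p_*/2$. Equation (2.1) then yields

$$0=\bar\nu_t(B)\ge\tfrac12p_*\,\bar\nu_t(x).$$

By (2.11), $\eta(t^\circ)(x)=0$, which contradicts $x\notin B$.

Every limit point of $\{\eta_n\}$ is thus strictly positive. These limit points form a compact set containing all the $\eta(t)$, which gives the uniform lower bound.

*Greediness.* For either score, $g$ is now jointly continuous near the trajectory. Each point $(t,z)$ with $g(\eta(t);z)>0$ has a neighborhood to which (P) applies. Countably many such neighborhoods cover the set of these points, so this set is null. □

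### A proof of Theorem 2.3

Adding a constant to $\theta$ does not affect the scores, so take $\theta_k=\log(N_k/\mu)$. Then $0\le\theta_k\le\lambda$ for $k\le n$. Let $P_k$ be the transition matrix of the policy used at time $k$, and set

$$w_k(x)=\frac1\alpha\log\sum_ue^{\alpha s(\eta_k;x,u)},\qquad H_k=\sum_xN_k(x)w_k(x).$$

Note that $w(\eta_k)\le w_k\le w(\eta_k)+\alpha^{-1}\log A$.

At time $k$ only the component $y=X_k$ of $\theta$ changes. Its increment $\Delta_k$ satisfies

$$\frac1{N_k(y)}\le\Delta_k\le\frac1{N_{k-1}(y)},\qquad\sum_{k=1}^n\Delta_k=\sum_x\log N_n(x)\le d\lambda. \tag{5.2}$$

*One step.* As a function of $\theta_k$, the quantity $w_k(x)-\theta_k(x)$ is convex with gradient $-P_k(x,\cdot)$. Therefore

$$w_k(x)-w_{k-1}(x)\le\Delta_k\big(I(x=y)-P_k(x,y)\big).$$

Put $b_k=(\eta_kP_k)/\eta_k$. Since $N_k=N_{k-1}+e_y$, (5.2) gives

$$\begin{aligned}H_k-H_{k-1}&=w_k(y)+\sum_xN_{k-1}(x)\big(w_k(x)-w_{k-1}(x)\big)\\&\le w_k(X_k)+1-b_k(X_k)+\Delta_k.\end{aligned} \tag{5.3}$$

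*The terms $w_k(X_k)$.* The number $w_k(x)$ is the mean score under the policy plus $\alpha^{-1}$ times the entropy of the action. That entropy is at most $\log A$. Moreover,

$$\sum_{k=1}^n\big(\theta_k(X_k)-\theta_k(X_{k+1})\big)=\sum_{k=1}^n\Delta_k+\theta_0(X_1)-\theta_n(X_{n+1})\le(d+1)\lambda.$$

Consequently

$$\mathbb E\sum_{k=1}^nw_k(X_k)\le\mathbb E\sum_{k=1}^nr(Z_k)+\frac{n\log A}\alpha+(d+1)\lambda. \tag{5.4}$$

*The terms $1-b_k(X_k)$.* Cut $\{1,\ldots,n\}$ into blocks of length $L$, the last possibly shorter. Consider a block starting at $j$, and let $D$ be the sum of the $\Delta_k$ over it. For $k$ in the block, $0\le\theta_k-\theta_j\le D$. Hence, entrywise,

$$P_k\ge e^{-\alpha D}P_j,\qquad b_k\ge e^{-(\alpha+1)D}b_j. \tag{5.5}$$

Apply Lemma 4.3 to $P_j$ and $\eta_j$ with $\kappa=1/(n+d)$ and $\Lambda=2\lambda$. The resulting $h$ may be chosen as a function of $N_j$.

The function $q=1-\kappa+P_jh-h$ satisfies $q\le1+\Lambda$ and $b_j\ge\max(q,0)$. By (5.5),

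$$b_k\ge q-(\alpha+1)(1+\Lambda)D,\qquad|P_kh-P_jh|\le\alpha\Lambda D.$$

Since $\alpha\ge1$ and $\lambda\ge1$, it follows that

$$1-b_k(X_k)\le\kappa+h(X_k)-P_kh(X_k)+9\alpha\lambda D.$$

For $k\ge j$ one has $\mathbb E[P_kh(X_k)]=\mathbb E[h(X_{k+1})]$. The terms in $h$ therefore telescope in expectation and contribute at most $\Lambda$ per block. Summing over the blocks and using (5.2),

$$\mathbb E\sum_{k=1}^n\big(1-b_k(X_k)\big)\le1+2\lambda\Big(\frac nL+1\Big)+9\alpha Ld\lambda^2. \tag{5.6}$$

*Conclusion.* Initially $H_0\le2d\lambda+d\alpha^{-1}\log A$. Combining this with (5.2)–(5.4) and (5.6), and using $d\ge2$,

$$\mathbb E\Big[H_n-\sum_{k=1}^nr(Z_k)\Big]\le\frac{(n+d)\log A}\alpha+6d\lambda+\frac{2\lambda n}L+9\alpha Ld\lambda^2.$$

Take $L=\lceil(n/(\alpha d))^{1/2}\rceil$, which is at most $2(n/(\alpha d))^{1/2}$. The last three terms then total at most $26\lambda^2(\alpha dn)^{1/2}$. Dividing by $n+d$ and using $r\ge0$ and $w_n\ge w(\eta_n)$ gives (2.9).

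Finally, let $r=0$ and let $m$ in $\mathcal M$ have marginal $\mu$. Then $w(\eta)\ge\theta-P^m\theta$, and Lemma 4.2 gives

$$\eta\cdot w(\eta)\ge2\gamma(P^m)\|\eta-\mu\|^2.$$

Taking the supremum over $m$ and substituting in (2.9) proves (2.10). □

## 6. CONCLUDING REMARKS

For the schemes studied here, the stability that had to be assumed in [14] follows from the form of the algorithm. Beyond compactness and continuity, the only condition on the model is that its transition graph be strongly connected.

Three limitations should be recorded.

(i) The target is a full, strictly positive distribution. Reaching it fixes every state-dependent average cost at once. If only a few costs are prescribed, an attainable distribution compatible with them must be supplied.

(ii) The finite-time bound concerns the randomized rule with known transition probabilities. No rate is proved for the exactly greedy rules. In particular, Theorem 3.1 does not decide whether node counting has polynomial cover time on graphs with a cycle cover.

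(iii) The exponent $1/3$ in (2.10) comes from balancing the two terms of (2.9), and is not claimed to be optimal.

## REFERENCES

[1] S. Akshay, N. Bertrand, S. Haddad and L. Hélouët, "The steady-state control problem for Markov decision processes," *Proceedings of QEST* (2013).

[2] M. Benaïm, "Vertex-reinforced random walks and a conjecture of Pemantle," *Ann. Probab.* **25**, pp. 361–392 (1997).

[3] V. S. Borkar, "Stochastic approximation with 'controlled Markov' noise," *Systems & Control Letters* **55**, pp. 139–145 (2006).

[4] N. R. Devanur, J. Garg and L. A. Végh, "A rational convex program for linear Arrow–Debreu markets," *ACM Trans. Econ. Comput.* **5** (2016).

[5] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time, I," *Comm. Pure Appl. Math.* **28**, pp. 1–47 (1975).

[6] V. Doshi, J. Hu and D. Y. Eun, "Self-repellent random walks on general graphs: achieving minimal sampling variance via nonlinear Markov chains," *Proceedings of ICML* (2023).

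[7] E. Hazan, S. Kakade, K. Singh and A. Van Soest, "Provably efficient maximum entropy exploration," *Proceedings of ICML* (2019).

[8] J. Hofbauer and W. H. Sandholm, "Stable games and their dynamics," *J. Econ. Theory* **144**, pp. 1665–1693 (2009).

[9] J. Hu, Y.-T. Ma and D. Y. Eun, "Beyond self-repellent kernels: history-driven target towards efficient nonlinear MCMC on general graphs," *Proceedings of ICML* (2025).

[10] K. Jain, "A polynomial time algorithm for computing an Arrow–Debreu market equilibrium for linear utilities," *SIAM J. Comput.* **37**, pp. 303–318 (2007).

[11] S. Koenig, B. Szymanski and Y. Liu, "Efficient and inefficient ant coverage methods," *Ann. Math. Artif. Intell.* **31**, pp. 41–76 (2001).

[12] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer-Verlag (1978).

[13] C.-H. Lee, M. Kang and D. Y. Eun, "Non-Markovian Monte Carlo on directed graphs," arXiv:1902.00180 (2019).

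[14] D.-J. Ma, A. M. Makowski and A. Shwartz, "Stochastic approximations for finite-state Markov chains," SRC TR 89-76, University of Maryland (1989).

[15] R. Pemantle, "Vertex-reinforced random walk," *Probab. Theory Related Fields* **92**, pp. 117–136 (1992).

[16] N. Shimkin and A. Shwartz, "Guaranteed performance regions in Markovian systems with competing decision makers," *IEEE Trans. Auto. Control* **38**, pp. 84–95 (1993).

[17] S. Thrun, "Efficient exploration in reinforcement learning," Technical Report CMU-CS-92-102, Carnegie Mellon University (1992).

[18] F. Wu and L. Zhang, "Proportional response dynamics leads to market equilibrium," *Proceedings of STOC* (2007).

[19] K. Yu, S. Bae and D. Lee, "Learning infinite-horizon average-reward CMDPs via state augmentation," arXiv:2609.39093 (2026).
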